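\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Calculus Proof of Measure Concentration\\ for Random Maximum A-Posteriori Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inference with random maximum a-posteriori (MAP) perturbations requires estimating the mean of a Lipschitz function of many Gumbel variables. Orabona, Hazan, Sarwate and Jaakkola bounded the moment generating function of such a function using a Poincar\'{e} inequality, a modified logarithmic Sobolev inequality, tensorization of entropy and Herbst's argument. This paper proves their theorem with none of these tools. The main step integrates one pointwise inequality between functions of a real variable. The proof is self-contained, lowers the constant, and extends the range of the bound by a factor of ten, to the largest range possible.
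\end{abstract}

\section{Introduction}

In many high dimensional models it is easier to maximize a potential function than to sample from its Gibbs distribution. MAP perturbation methods exploit this by adding Gumbel noise to the potential and maximizing the result. The expected maximum bounds the log-partition function \citep{HJ12} and drives a sequential sampler \citep{HOSMJ16}. In practice this expectation is replaced by an average, and each term of the average costs one call to a MAP solver.

The main theorem of \citet[Theorem~3]{OHSJ13} controls the number of calls. It is a dimension-free bound on the exponential moments of a function of independent Gumbel variables, in terms of two norms of its gradient. The original proof establishes a Poincar\'{e} inequality and then invokes a theorem of \citet{BL97}, which carries much of the difficulty.

We give a direct proof. Averaging over an exponential shift is undone by the operator $1-d/dt$, so a function can be recovered from its average and the slope of that average. Using this identity at the maximizer of a quadratically penalized problem gives an inequality for one exponential variable. It passes to many variables by exchanging a maximum and an expectation. The theorem follows because a Gumbel variable is a weighted sum of exponential variables. Sections~\ref{sec:exp} and~\ref{sec:gumbel} contain the whole argument.

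\section{Problem statement}

\paragraph{Notation:} Vectors are set in boldface. A standard exponential variable has density $e^{-x}$ on $[0,\infty)$. A Gumbel variable has distribution function $G(y)=\exp(-e^{-(y+c)})$, where $c$ is Euler's constant, so that its mean is zero.

\subsection{The perturbed MAP value}

Let $\cX=\cX_1\times\cdots\times\cX_n$ be finite, and let $\theta:\cX\to\R\cup\{-\infty\}$ be a potential function that is finite somewhere. Attach an independent Gumbel variable $\gamma_i(x_i)$ to each $i$ and each $x_i\in\cX_i$. The goal is to estimate the mean of
\begin{equation}
\label{eq:V}
V=\max_{\x\in\cX}\Big\{\theta(\x)+\sum_{i=1}^n\gamma_i(x_i)\Big\},
\end{equation}
which is an unbounded function of $m=\sum_i|\cX_i|$ independent variables.

\subsection{Measure concentration}

More generally, let $\Y$ be a vector of $m$ independent Gumbel variables, let $a,b>0$, and let $F:\R^m\to\R$ satisfy $\norm{\nabla F}_2\le a$ and $\norm{\nabla F}_\infty\le b$ almost everywhere. Under an additional decay condition at infinity, which we will not need, the theorem of \citet{OHSJ13} states that
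\begin{equation}
\label{eq:target}
\E\big[e^{\lambda(F(\Y)-\E[F(\Y)])}\big]\le \exp(5a^2\lambda^2)
\qquad\text{for } |\lambda|\le\frac{1}{10b}.
\end{equation}
As usual, the gradient bounds refer to a locally Lipschitz function, or to the weak gradient. The original statement needs this convention too, since a step function has zero derivative almost everywhere. By mollifying $F$ and integrating along segments, the two bounds are equivalent to
\begin{equation}
\label{eq:lip}
|F(\y)-F(\y')|\le\min\big\{a\norm{\y-\y'}_2,\; b\norm{\y-\y'}_1\big\}
\qquad\text{for all }\y,\y'\in\R^m.
\end{equation}
We use them in this form.

\subsection{Related work}

Concentration governed by two norms was discovered for the exponential distribution by \citet{Tal91}. The short proofs that we know follow one of two routes.

The first uses entropy, and is the one taken by \citet{OHSJ13} and in the journal version \citep{HOSMJ16}. Its shortest form avoids the general theorem of \citet{BL97} and starts from their direct treatment of the exponential law. There, two integrations by parts and the Cauchy--Schwarz inequality give $\Ent(e^f)\le\frac{2}{1-\rho}\E[(f')^2e^f]$ when $|f'|\le\rho<1$. One must then prove that entropy is subadditive over product measures, and integrate a differential inequality for the moment generating function. \citet{BT15} apply this result to order statistics through the representation of \citet{Ren53}. We use the same representation to reach the Gumbel law. Combined with it, the Bobkov--Ledoux inequality would also give the constants of Theorem~\ref{thm:main}, and this is the simplest proof of \eqref{eq:target} that we can assemble from the literature.

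The second route uses infimum convolution or transport, and is closer to ours. \citet{Mau91} proves his property~$(\tau)$ for the exponential law by constructing two quantile functions, interpolating nonlinearly between them, and verifying a differential inequality for a piecewise defined cost. \citet{Mal18} improves the cost. \citet{Tal96} proves a transport-entropy inequality by monotone rearrangement; see also \citet{BK08}. Lemma~\ref{lem:exp} below is an inequality of this kind, in the dual form of \citet{BG99}, restricted to Lipschitz functions. The induction on the dimension and the passage from such an inequality to a moment bound are Maurey's. Differentiating an infimum convolution is also familiar from \citet{BGL01}, who take a logarithmic Sobolev inequality as input.

Our contribution is the one-dimensional proof of Lemma~\ref{lem:exp}, which we have not seen elsewhere. Unlike the first route, it needs no preliminary integral inequality, no entropy and no differentiation in $\lambda$. Unlike the second, it needs no change of variables and no duality, and its cost is a plain quadratic.

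\section{Concentration of measure}

We first treat exponential variables and then deduce the main theorem. The last two subsections are not needed for its proof. They reprove the accompanying Poincar\'{e} inequality and return to MAP perturbations.

\subsection{An inequality for the exponential distribution}
\label{sec:exp}

Fix $0\le\rho<1$ and put $\tau=2/(1-\rho)$. The power series of the logarithm gives
\begin{equation}
\label{eq:log}
\log(1-p)\ge -p-\frac{p^2}{2(1-\rho)}=-p-\frac{\tau p^2}{4}
\qquad\text{for }|p|\le\rho .
\end{equation}
For a Lipschitz function $f:\R^N\to\R$, define
\begin{equation*}
Sf(\x)=\max_{\bh\in\R^N}\Big\{f(\x+\bh)-\frac{\norm{\bh}_2^2}{4\tau}\Big\}.
\end{equation*}
The maximum is attained because $f$ grows at most linearly, and $Sf$ is Lipschitz because it is a maximum of uniformly Lipschitz functions.

\begin{lemma}
\label{lem:exp}
Let $\X$ be a vector of $N$ independent standard exponential variables. If $f:\R^N\to\R$ is $\rho$-Lipschitz in each coordinate, then
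\begin{equation*}
\log\E\big[e^{f(\X)}\big]\le\E[Sf(\X)].
\end{equation*}
\end{lemma}

\begin{proof}
Suppose first that $N=1$, and set
\begin{equation*}
u(t)=\log\E\big[e^{f(t+X)}\big],
\qquad
z(s)=\max_{h\in\R}\Big\{u(s+h)-\frac{h^2}{2\tau}\Big\}.
\end{equation*}
These functions are finite since $\rho<1$, and they are $\rho$-Lipschitz since $f$ is. Differentiating $e^{u(t)}=e^t\int_t^\infty e^{f(y)-y}\,dy$ gives $u'=1-e^{f-u}$, that is,
\begin{equation}
\label{eq:invert}
f=u+\log(1-u').
\end{equation}
Let $s$ be a point where $z$ is differentiable, let $h$ attain the maximum defining $z(s)$, and put $p=u'(s+h)\in[-\rho,\rho]$. Optimality of $h$ gives $h=\tau p$. Also $z'(s)=p$, because $z(\cdot)-u(\cdot+h)$ attains its minimum $-h^2/(2\tau)$ at $s$. By \eqref{eq:invert} and \eqref{eq:log},
\begin{equation*}
Sf(s)\;\ge\; f(s+h)-\frac{\tau p^2}{4}
\;\ge\; u(s+h)-\frac{\tau p^2}{2}-p
\;=\;z(s)-z'(s).
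\end{equation*}
As $z$ is Lipschitz, this holds for almost every $s$, and we may integrate it:
\begin{equation*}
\E[Sf(X)]\ge\int_0^\infty\big(z(s)-z'(s)\big)e^{-s}\,ds=z(0)\ge u(0)=\log\E\big[e^{f(X)}\big].
\end{equation*}

For $N>1$, write $\X=(\X',X_N)$ and let $g(\x)=\log\E[e^{f(\x,X_N)}]$ for $\x\in\R^{N-1}$. This function is again $\rho$-Lipschitz in each coordinate. The case $N=1$, applied to $f(\x+\bh,\cdot)$, gives
\begin{equation*}
Sg(\x)\le\max_{\bh\in\R^{N-1}}\E\Big[\max_{k\in\R}\Big\{f(\x+\bh,X_N+k)-\frac{\norm{\bh}_2^2+k^2}{4\tau}\Big\}\Big]
\le\E[Sf(\x,X_N)].
\end{equation*}
By induction, $\log\E[e^{f(\X)}]=\log\E[e^{g(\X')}]\le\E[Sg(\X')]\le\E[Sf(\X)]$.
\end{proof}

\subsection{Measure concentration for Gumbel variables}
\label{sec:gumbel}

If $X_1,X_2,\ldots$ are independent standard exponential variables, then the series
\begin{equation}
\label{eq:renyi}
\sum_{k=1}^\infty\frac{X_k-1}{k}
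\end{equation}
converges in $L^2$, since its terms are orthogonal with variances $1/k^2$. Its sum is a Gumbel variable. This is classical \citep{Ren53}, and quick to check. By induction on $K$, conditioning on $X_K/K=x$, we have for $t\ge0$
\begin{equation*}
\prob\Big(\sum_{k=1}^K\frac{X_k}{k}\le t\Big)
=\int_0^t\big(1-e^{x-t}\big)^{K-1}Ke^{-Kx}\,dx
=\Big[-(e^{-x}-e^{-t})^K\Big]_{x=0}^{x=t}=(1-e^{-t})^K.
\end{equation*}
At $t=y+\sum_{k\le K}1/k=y+c+\log K+o(1)$, the right side tends to $G(y)$.

\begin{theorem}
\label{thm:main}
Let $\Y$ be a vector of $m$ independent Gumbel variables and let $F$ satisfy \eqref{eq:lip}. For every $|\lambda|<1/b$,
\begin{equation*}
\E\big[e^{\lambda(F(\Y)-\E[F(\Y)])}\big]\le\exp\Big(\frac{\pi^2a^2\lambda^2}{3(1-b|\lambda|)}\Big).
\end{equation*}
In particular the left side is at most $\exp(5a^2\lambda^2)$ for $|\lambda|\le 1/(3b)$, so \eqref{eq:target} holds.
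\end{theorem}

\begin{proof}
Take independent standard exponential variables $X_{ik}$, and let $\Y^K\in\R^m$ have coordinates $\sum_{k\le K}(X_{ik}-1)/k$. By \eqref{eq:renyi} we may take $\Y$ to be the $L^2$ limit of $\Y^K$.

Regard $\lambda F(\Y^K)$ as a function $f$ of the $mK$ variables $X_{ik}$. By \eqref{eq:lip}, it is Lipschitz in each coordinate with constant $\rho=b|\lambda|$. It is also $L$-Lipschitz in the Euclidean norm with $L^2=\pi^2a^2\lambda^2/6$, because $(\sum_k h_{ik}/k)^2\le\frac{\pi^2}{6}\sum_k h_{ik}^2$. Hence
\begin{equation*}
Sf\le f+\max_{r\ge0}\Big\{Lr-\frac{r^2}{4\tau}\Big\}=f+\tau L^2,
\end{equation*}
and Lemma~\ref{lem:exp} gives
\begin{equation*}
\log\E\big[e^{\lambda F(\Y^K)}\big]\le\lambda\E[F(\Y^K)]+\frac{\pi^2a^2\lambda^2}{3(1-b|\lambda|)}.
\end{equation*}
Now $F(\Y^K)\to F(\Y)$ in $L^2$, so the means converge, and Fatou's lemma along an almost surely convergent subsequence gives the first claim. For $b|\lambda|\le1/3$, the coefficient of $a^2\lambda^2$ is at most $\pi^2/2<5$.
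\end{proof}

On the original range $|\lambda|\le1/(10b)$ the coefficient is below $3.66$. The range $|\lambda|<1/b$ cannot be enlarged, since for $F(\y)=by_1$ the expectation is infinite at $\lambda=1/b$. The usual Chernoff argument now bounds the error of a sample mean.

\begin{corollary}
\label{cor:mean}
In the setting of Theorem~\ref{thm:main}, let $F_1,\ldots,F_M$ be independent copies of $F(\Y)$ and let $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation*}
\frac1M\sum_{j=1}^M F_j-\E[F(\Y)]\le\frac{b}{M}\log\frac1\delta+\sqrt{\frac{4\pi^2a^2}{3M}\log\frac1\delta}.
\end{equation*}
\end{corollary}

\begin{proof}
Put $v=\pi^2a^2/3$ and $\ell=M^{-1}\log(1/\delta)$, so that the right side is $r=b\ell+2\sqrt{v\ell}$. Choose $\lambda$ with $1/\lambda=b+\sqrt{v/\ell}$. By Markov's inequality and Theorem~\ref{thm:main}, the probability of exceeding $r$ is at most
\begin{equation*}
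\exp\Big(M\lambda\Big(\frac{v\lambda}{1-b\lambda}-r\Big)\Big)
=\exp\big(-M\lambda(b\ell+\sqrt{v\ell})\big)=e^{-M\ell}=\delta. \qedhere
\end{equation*}
\end{proof}

Corollary~2 of \citet{OHSJ13} has the threshold $R=\max(20b\ell,\sqrt{20a^2\ell})$. It follows from Corollary~\ref{cor:mean}, because $r\le(1/20+\pi/\sqrt{15})R<R$.

\subsection{The Poincar\'{e} inequality for log-concave distributions}

On the way to \eqref{eq:target}, \citet[Theorem~2]{OHSJ13} extend the one-dimensional variance inequality of \citet{BrL76}. Their extension is of independent interest, so we record a short proof. It is the standard Cauchy--Schwarz argument for weighted Hardy inequalities \citep{Muc72}, with a suitable weight. Their conditions on limits at the mode and at infinity are not needed.

\begin{theorem}
\label{thm:poincare}
Let $\mu$ be a probability measure with density $e^{-Q}$, where $Q:\R\to\R$ is convex, has a unique minimizer $y_0$, and is twice continuously differentiable away from $y_0$. Let $0\le\eta<1$, and suppose that $D=Q''+\eta(Q')^2$ does not vanish away from $y_0$. Then every locally absolutely continuous $f$ satisfies
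\begin{equation*}
\Var_\mu(f)\le\frac1{1-\eta}\int_\R\frac{(f')^2}{D}\,d\mu .
\end{equation*}
\end{theorem}

\begin{proof}
On $(y_0,\infty)$ the weight $w=Q'e^{\eta Q}$ is positive, and $w'=De^{\eta Q}>0$. Since $\int_{y_0}^y w'\le w(y)$, the Cauchy--Schwarz inequality gives $(f(y)-f(y_0))^2\le w(y)\int_{y_0}^y (f')^2/w'$. Moreover $\int_t^\infty w\,d\mu=e^{-(1-\eta)Q(t)}/(1-\eta)$ for $t>y_0$. By Tonelli's theorem,
\begin{equation*}
\int_{y_0}^\infty\big(f-f(y_0)\big)^2d\mu
\le\int_{y_0}^\infty\frac{f'(t)^2}{w'(t)}\,\frac{e^{-(1-\eta)Q(t)}}{1-\eta}\,dt
=\frac1{1-\eta}\int_{y_0}^\infty\frac{(f')^2}{D}\,d\mu .
\end{equation*}
Reflection gives the same bound on $(-\infty,y_0)$. Add the two and use $\Var_\mu(f)\le\int(f-f(y_0))^2d\mu$.
\end{proof}

For the Gumbel law and $\eta=1/2$ we have $D(y)=(1+e^{-2(y+c)})/2\ge1/2$, which recovers their Poincar\'{e} constant $4$.

\subsection{Application to MAP perturbations}

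The value $V$ in \eqref{eq:V} is a maximum of finitely many affine functions of the perturbations. Each of these has $n$ coefficients equal to one and the rest equal to zero, so $V$ satisfies \eqref{eq:lip} with $a^2=n$ and $b=1$. Let $V^{(1)},\ldots,V^{(M)}$ come from $M$ independent perturbations. Corollary~\ref{cor:mean}, applied to $V$ and to $-V$, shows that with probability at least $1-\delta$,
\begin{equation*}
\Big|\frac1M\sum_{j=1}^M V^{(j)}-\E[V]\Big|\le\frac1M\log\frac2\delta+\sqrt{\frac{4\pi^2n}{3M}\log\frac2\delta}.
\end{equation*}
When a sequential sampler has already fixed $i$ coordinates, the same bound holds with $n-i$ in place of $n$.

\section{Conclusion}

The concentration theorem for MAP perturbations follows from the identity \eqref{eq:invert}, a second-order bound on the logarithm, an induction on the dimension, and the series \eqref{eq:renyi}. The Gumbel law enters only through the largest weight in that series and the sum of the squared weights. The same proof therefore applies to perturbations $\sum_k w_k(X_k-1)$ with any square-summable real weights, which include the Laplace and logistic laws. We have not tried to optimize the constant $\pi^2/3$.

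\end{document}
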